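\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cond}[prop]{Condition}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hM}{{\hat M}}
\newcommand{\bs}{\beta^{(\star)}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\Pn}{P_{n,\beta,\sigma}}

\begin{document}

\title{Confidence intervals for post-model-selection predictors\\
in growing dimension: the exact range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference after variable selection in linear regression with $p$
random regressors. For fixed $p$, \cite{BLP} proved that PoSI intervals
asymptotically cover the population predictor of the selected model, provided
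this model omits little signal. We let $p$ grow with the sample size $n$. If
the omitted signal is at most $\delta_n$ error standard deviations, the
unchanged intervals remain valid when $p^{3/4}\delta_n\to0$. For
$\delta_n\gg\sqrt{p/n}$ this condition cannot be weakened. After an
arbitrarily small number is added to the PoSI constant, the exact condition
becomes $p^{1/2}\delta_n\to0$. We also give a data-driven correction that has
a finite-sample guarantee for every selection procedure, and we show that its
order is optimal.

\medskip
{\footnotesize\textsc{Mathematics Subject Classification 2020:} 62F25, 62J05.}
\end{abstract}

\section{Introduction and overview}

A confidence interval that treats a selected model as if it had been fixed in
advance can fall far short of its nominal level; see \cite{LP05}. The PoSI
intervals of \cite{Berk} avoid this by covering the targets of all candidate
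models at once. \cite{BLP}, henceforth BLP, developed such intervals for
predictors. Their intervals are calibrated for a target that depends on the
design matrix of the training sample. For predicting a new observation, the
more relevant quantity is the best linear predictor of the selected model in
the population, which BLP call the design-independent target.

The main theorem of BLP, their Theorem 3.6, says that the same intervals
asymptotically cover this second target too, conditionally on the design and
uniformly in the parameters and in the point of prediction. It has two
substantial restrictions. The number $p$ of regressors is fixed, and the
selection procedure must not discard regressors with non-negligible
coefficients. A variant in their Appendix D.3 allows $p\to\infty$. But that
variant needs a known error variance, lengthens the interval by a fixed factor,
and takes as a hypothesis that the two targets are close.

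We determine how far the first restriction can be lifted. Let $\delta_n$ bound
the signal omitted by the selected model, in units of the error standard
deviation. Theorem \ref{th:main} shows that the conclusion of BLP holds, for
the unchanged intervals and unknown variance, as soon as
\[
p^{3/4}\delta_n\to0 .
\]
Nothing is assumed about the correlations among the regressors. Theorem
\ref{th:sharp} shows that the condition is also necessary whenever $p=o(n)$ and
$\delta_n$ is of larger order than $\sqrt{p/n}$, the estimation error in the
full model. The exponent has two sources. The two targets can be of order
$p^{1/2}\delta_n$ standard errors apart, and the maximum that defines the PoSI
constant can have a density of order $p^{1/4}$. Most of the work goes into
showing that the latter really happens for the maximum over \emph{all}
submodels. For this we embed the solutions of any linear system in $0$--$1$
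unknowns among the submodels of a design with proportionally many columns.

We then remove the second restriction. Adding one term, computed from the
data, to the half-length gives a finite-sample guarantee for every selection
procedure (Theorem \ref{th:corr}). Only fourth moments of the regressors are
needed, and $p$ may be proportional to $n$. No interval, whatever its center,
improves on the worst-case order of this term (Theorem \ref{th:lower}).

Several later papers treat arbitrary selection procedures under weaker
assumptions on the errors than ours. \cite{BPS} keep the number and the
dimension of the models fixed. \cite{K20} give confidence regions for
population coefficient vectors with large $p$, and \cite{K19} give
sandwich-type intervals based on a high-dimensional normal approximation.
\cite{RWG} select on one part of the sample and infer on another. These papers
concern other confidence sets, and their guarantees for population targets are
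not conditional on the design. Different targets are studied by \cite{Leeb09}
(future responses) and \cite{Twin} (coefficients of the full model). As to
methods, the strategy of combining a deterministic perturbation inequality with
Gaussian anti-concentration appears in \cite{K19}. The order $p^{1/4}$ for the
Gaussian surface area of convex sets is due to \cite{Ball}, and \cite{Nazarov}
showed that it is attained by random polytopes with $e^{c\sqrt p}$ facets. Our
counterexample imitates his polytopes inside a regression problem.

Section \ref{sec:posi} treats the PoSI intervals, including their use after AIC
and BIC. Section \ref{sec:corr} treats the corrected intervals, and Section
\ref{sec:concl} concludes. All proofs are in Appendices \ref{app:A} to
\ref{app:C}.

\section{PoSI intervals for the design-independent target}\label{sec:posi}

\subsection{The framework}

Let $Y=X\beta+U$, where $\beta\in\R^p$ and $U\sim N(0,\sigma^2I_n)$ is
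independent of the random $n\times p$ matrix $X$. We assume that $X$ has rank
$p$ almost surely and that its rows have a common positive definite matrix
$\Sigma$ of second moments. The dimension $p$ and the distribution of the rows
may change with $n$. An estimator $\hat\sigma^2$ is available which, given $X$,
is independent of $P_XY$ and distributed as $\sigma^2\chi^2_r/r$. Here $P_X$
is the projection on the column space of $X$, and $r=r_n\ge1$, with $r=\infty$
meaning $\hat\sigma=\sigma$. Probabilities are denoted by $\Pn$. Statements
about possibly non-measurable suprema refer to outer probability.

A model is a subset $M$ of $\{1,\dots,p\}$, and a selection procedure is a
measurable rule $\hM=\hM(X,Y,\hat\sigma^2)$ with values in the set of all
models. Write $X[M]$ and $x_0[M]$ for the columns of $X$ and the entries of
$x_0\in\R^p$ indexed by $M$. Let $P_M$ be the projection on the column space of
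$X[M]$ and $\RSS_M=\|Y-P_MY\|^2$; the subscript `full' refers to
$\{1,\dots,p\}$. Let $\R^M$ be the space of vectors in $\R^p$ that vanish
outside $M$, and define
\[
\hat\beta_M=\arg\min_{\gamma\in\R^M}\|Y-X\gamma\|,\qquad
\bs_M=\arg\min_{\gamma\in\R^M}\|\Sigma^{1/2}(\beta-\gamma)\|,\qquad
\tau_M=\frac{\|\Sigma^{1/2}(\beta-\bs_M)\|}{\sigma}.
\]
The design-independent target is $x_0'\bs_{\hM}$, and $\tau_M$ measures the
signal omitted by $M$.

Put $s_M=X[M](X[M]'X[M])^{-1}x_0[M]$ and $\bar s_M=s_M/\|s_M\|$, both being
zero if $M$ is empty or $x_0[M]=0$. For $\alpha\in(0,1)$ fixed, consider
\begin{equation}\label{eq:CI}
CI(x_0)=x_0'\hat\beta_{\hM}\pm K\|s_{\hM}\|\hat\sigma .
\end{equation}
The PoSI constant $K_1=K_1(x_0,r)$ is the $(1-\alpha)$-quantile, given $X$, of
$\max_M|\bar s_M'U|/\hat\sigma$. The Scheff\'e constant $K_5(r)$ is that of
$\|P_XU\|/\hat\sigma$. BLP also define constants $K_2,K_3,K_4$ lying between
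these two, so every coverage guarantee for $K_1$ applies to $K_2,\dots,K_5$.
The minimal conditional coverage probability of an interval is
\[
\Pi_n(CI)=\inf_{x_0\in\R^p,\;\beta\in\R^p,\;\sigma>0}
\Pn\bigl(x_0'\bs_{\hM}\in CI(x_0)\,\big|\,X\bigr).
\]
We call the interval \emph{valid} if $\Pi_n(CI)\ge1-\alpha+o_p(1)$ as
$n\to\infty$. This is the property asserted in Theorem 3.6 of BLP.

\subsection{Coverage in growing dimension}

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalue of
$\Sigma^{-1}X'X/n$, and set
\[
\Delta=\frac{\lambda_+-\lambda_-}{2\sqrt{\lambda_+\lambda_-}}
=\sinh\Bigl(\frac12\log\frac{\lambda_+}{\lambda_-}\Bigr).
\]

\begin{cond}\label{c:X}
$|\log\lambda_-|+|\log\lambda_+|=O_p(\sqrt{p/n})$.
\end{cond}

\begin{cond}\label{c:M}
For a given sequence $\delta_n>0$,
$\;\sup_{\beta,\sigma}\Pn(\tau_{\hM}>\delta_n\,|\,X)\to0$ in probability.
\end{cond}

We shall use the following facts \citep[Corollary 5.35 and Theorem
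5.39]{Vershynin}. With probability at least $1-2e^{-t^2/2}$, the singular
values of an $n\times p$ standard Gaussian matrix lie in
\begin{equation}\label{eq:sv}
[\sqrt n-\sqrt p-t,\ \sqrt n+\sqrt p+t].
\end{equation}
For independent isotropic sub-Gaussian rows the same holds with $C\sqrt p$ for
$\sqrt p$ and $ct^2$ for $t^2/2$, where $C,c>0$ depend only on the sub-Gaussian
norm. Hence Condition \ref{c:X} holds for independent $N(0,\Sigma)$ rows if
$\limsup p/n<1$. It also holds if $p/n\to0$ and the rows of $X\Sigma^{-1/2}$
are independent with bounded sub-Gaussian norm.

\begin{theo}\label{th:main}
Suppose Conditions \ref{c:X} and \ref{c:M} hold.

(a) If $p^{3/4}\delta_n\to0$, the interval \eqref{eq:CI} with $K=K_1(x_0,r)$ is
valid.

(b) Let $p^{3/4}\delta_n\to0$ and $r^*/p\to\infty$. Let $\tilde\sigma$ be any
estimator such that, for every $\epsilon>0$,
$\sup_{\beta,\sigma}\Pn(\sqrt p\,|\tilde\sigma/\sigma-1|\ge\epsilon\,|\,X)\to0$
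in probability. Then the interval
$x_0'\hat\beta_{\hM}\pm K_1(x_0,r^*)\|s_{\hM}\|\tilde\sigma$ is valid.

(c) If $p^{1/2}\delta_n\to0$, the interval \eqref{eq:CI} with
$K=K_1(x_0,r)+\varepsilon$ is valid for every fixed $\varepsilon>0$.

(d) If $\delta_n\to0$, the interval \eqref{eq:CI} with $K=K_5(r)$ is valid.
\end{theo}

Part (a) follows from an inequality that holds without either condition, for
$K=K_1$, every $n$, every $\hM$ and every $\delta>0$:
\begin{equation}\label{eq:finite}
\Pi_n(CI)\ge1-\alpha-2p^{1/4}\Delta\sqrt{n\lambda_+}\,\delta
-\sup_{\beta,\sigma}\Pn(\tau_{\hM}>\delta\,|\,X).
\end{equation}

\begin{rem}
\emph{(Relation to BLP)} (i) Let $p$ and $\Sigma$ be fixed. Then Condition
\ref{c:X} is their Condition 3.4. Also, $\tau_M$ lies between two positive
multiples of $\|\beta[M^c]\|/\sigma$. By a diagonal argument, their Condition
3.3 therefore says that Condition \ref{c:M} holds for some $\delta_n\to0$. So
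parts (a) and (b) contain both parts of their Theorem 3.6, and (a) dispenses
with their assumption $r\to\infty$.

(ii) Part (c) is the closest to their Appendix D.3. It has an explicit
hypothesis, allows unknown variance, and enlarges $K_1$ additively. The last
point matters because $K_1$ can be of order $\sqrt p$.
\end{rem}

\subsection{On the necessity of the conditions}

In our negative results the rows of $X$ are independent $N(0,\Sigma)$ and
$\hat\sigma^2=\RSS_{\full}/(n-p)$. We call this the \emph{Gaussian setting}. We
consider sequences with
\begin{equation}\label{eq:range}
p\to\infty,\qquad p/n\to0,\qquad n\delta_n^2/p\to\infty ,
\end{equation}
so that Condition \ref{c:X} is satisfied.

\begin{theo}\label{th:sharp}
Consider the Gaussian setting and assume \eqref{eq:range}.

(a) Let $\liminf p^{3/4}\delta_n>0$. There are non-random sequences $\Sigma$,
$x_0$, $\beta$ and a selection procedure satisfying Condition \ref{c:M} such
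that, for $K=K_1$,
\begin{equation}\label{eq:fail}
\limsup_{n\to\infty}P_{n,\beta,1}\bigl(x_0'\bs_{\hM}\in CI(x_0)\bigr)<1-\alpha .
\end{equation}
The probability tends to zero if $p^{3/4}\delta_n\to\infty$.

(b) Let $0\le\varepsilon<\liminf p^{1/2}\delta_n/50$, $\Sigma=I_p$ and
$x_0=e_1$, the first standard basis vector. There are a non-random sequence
$\beta$ and a selection procedure satisfying Condition \ref{c:M} such that
\eqref{eq:fail} holds for $K=K_1+\varepsilon$. The probability tends to zero if
$p^{1/2}\delta_n\to\infty$.
\end{theo}

The proof applies equally along subsequences. Thus, in the range
\eqref{eq:range}, the interval based on $K_1$ is valid for all designs and
procedures satisfying Conditions \ref{c:X} and \ref{c:M} \emph{if and only if}
$p^{3/4}\delta_n\to0$. The intervals based on $K_1+\varepsilon$ have this
property for all $\varepsilon>0$ \emph{if and only if} $p^{1/2}\delta_n\to0$.
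Note that \eqref{eq:fail} concerns unconditional coverage at non-random
parameter values. By part (b), the assumption $\delta_n\to0$ of BLP is
insufficient however slowly $p$ diverges, even for independent regressors.

\subsection{Selection by AIC and BIC}

Let $IC(M)=n\log\RSS_M+\kappa_n|M|$. The choices $\kappa_n=2$ and
$\kappa_n=\log n$ give AIC and BIC.

\begin{prop}\label{pr:IC}
Let $\kappa_n\ge2$ and $\kappa_np/n\to0$.

(a) Suppose Condition \ref{c:X} holds and $IC(\hM)\le IC(\{1,\dots,p\})$. Then
Condition \ref{c:M} holds whenever $\delta_n/\sqrt{\kappa_np/n}\to\infty$.
Consequently, \eqref{eq:CI} is valid with $K_1$ if $\kappa_np^{5/2}/n\to0$,
with $K_1+\varepsilon$ for every $\varepsilon>0$ if $\kappa_np^2/n\to0$, and
always with $K_5$.

(b) Let $\hM$ minimize $IC$ over all models and let
$\liminf\kappa_np^2/n>0$. In the Gaussian setting there is a sequence $\Sigma$
for which \eqref{eq:CI} with $K_1+\varepsilon$ is invalid for all sufficiently
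small $\varepsilon\ge0$.
\end{prop}

Part (a) covers stepwise searches that start from the full model. For the
constants $K_1+\varepsilon$, the exact range is thus $p=o(\sqrt n)$ after AIC
and $p=o(\sqrt{n/\log n})$ after BIC.

\section{Confidence intervals for arbitrary selection
procedures}\label{sec:corr}

We now drop both conditions. The gap between the two targets is controlled by
$\Delta$ and by the lack of fit of the selected model (Lemma \ref{l:gap}), and
both can be bounded from the data.

Divide the rows of $X$ into $J\ge2$ fixed blocks of at least $m$ rows each. Let
$\hat\Sigma_j$ and $\hat\Sigma_{-j}$ be the empirical second moment matrices of
block $j$ and of the remaining rows. For $\epsilon\in(0,1)$ put
\[
L=\max_j\lambda_{\max}(\hat\Sigma_{-j}^{-1}\hat\Sigma_j),\qquad
\hat\Delta=\sinh\Bigl(\log L+\frac12\log\frac{1+\epsilon}{1-\epsilon}\Bigr).
\]
Let $B$ be the Scheff\'e constant for the level $1-\eta$, where $0<\eta<1$, and
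define
\begin{align*}
R_M&=\hat\Delta\bigl(\sqrt{\RSS_M-\RSS_{\full}}+B\hat\sigma\bigr),\\
CI^+(x_0)&=x_0'\hat\beta_{\hM}\pm\|s_{\hM}\|\bigl(K_1\hat\sigma+R_{\hM}\bigr).
\end{align*}
If some $\hat\Sigma_{-j}$ is singular, set $CI^+(x_0)=\R$. The blocks enter
only through $\hat\Delta$; selection and estimation use the whole sample. Since
$R_M$ does not involve $x_0$, it can also be combined with $K_2$, $K_3$ or
$K_4$ when only $x_0[\hM]$ is observed.

\begin{theo}\label{th:corr}
Let the rows $x_i'$ of $X$ be independent and identically distributed, with
$\operatorname{Var}((u'x_1)^2)\le\nu$ whenever $u'\Sigma u=1$.

(a) For every $n$ and $p$, outside a set of designs $X$ of probability at most
$2J\nu/(m\epsilon^2)$, we have $\Pi_n(CI^+)\ge1-\alpha-\eta$ for all selection
procedures.

(b) Let $J$ and $\eta$ be fixed, $m=\lfloor n/J\rfloor$ and
$\epsilon=\frac12\sqrt{p/n}$. Suppose that $x_1\sim N(0,\Sigma)$ and
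$\limsup p/n<1-1/J$, or that $\Sigma^{-1/2}x_1$ has bounded sub-Gaussian norm
and $p/n\to0$. Then, uniformly in $\beta$ and $\sigma$,
\[
\max_M\frac{R_M/\sigma}{\sqrt p\,\tau_M+p/\sqrt n}=O_p(1).
\]
\end{theo}

The level $1-\alpha$ is restored by taking $\eta<\alpha$ and computing $K_1$ at
level $1-\alpha+\eta$. With the choices in (b) the exceptional probability is
$O(\nu/p)$. So if $p\to\infty$ and $\nu$ is bounded, one obtains a valid
interval for every procedure without knowing $\nu$. For bounded $p$, any
$\epsilon$ with $n\epsilon^2\to\infty$ gives validity.

The term $\sqrt p\,\tau_M$ is unavoidable, even for intervals of an entirely
different form.

\begin{theo}\label{th:lower}
Consider the Gaussian setting, assume \eqref{eq:range}, and let $x_0=e_1$. For
each $M$ let $I_M=I_M(X,Y)$ be any interval with measurable endpoints, of
length $|I_M|$. There are non-random sequences $\Sigma$ and $\beta$, with
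$\Sigma-I_p\to0$ in spectral norm, and a selection procedure satisfying
Condition \ref{c:M} such that
\[
P_{n,\beta,1}\Bigl(x_0'\bs_{\hM}\in I_{\hM}\ \text{ and }\
|I_{\hM}|\le\tfrac1{30}\,\delta_n\sqrt{p/n}\Bigr)\to0 .
\]
For these sequences the interval $CI^+(x_0)$ of Theorem \ref{th:corr}(b) has
length $O_p(n^{-1/2}+\delta_n\sqrt{p/n})$.
\end{theo}

The two orders agree when $p^{1/2}\delta_n$ stays away from zero. This is the
range in which, by Theorem \ref{th:sharp}(b), a non-vanishing correction is
needed.

\section{Conclusion}\label{sec:concl}

In growing dimension, PoSI intervals cover the design-independent target under
the condition $p^{3/4}\delta_n\to0$, and under $p^{1/2}\delta_n\to0$ after an
arbitrarily small additive enlargement. Both conditions are exact in the range
\eqref{eq:range}. Beyond them, the interval $CI^+$ retains coverage for every
selection procedure, at a cost of optimal worst-case order.

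Two questions remain open. The matrices $\Sigma$ in the proof of Theorem
\ref{th:sharp}(a) are very ill-conditioned, and we do not know the exact
condition for the unchanged interval when the condition number is bounded. For
AIC and BIC specifically, we do not know where between
$\kappa_np^{5/2}\asymp n$ and $\kappa_np^2\asymp n$ the unchanged interval
first fails.

\appendix

\section{Appendix: Proofs of the coverage results in Section
\ref{sec:posi}}\label{app:A}

We write $\phi$ and $\Phi$ for the standard normal density and distribution
function, and $\bar\Phi=1-\Phi$. We use the standard bounds
$\phi(t)/(1+t)\le\bar\Phi(t)\le e^{-t^2/2}$ and
$\bar\Phi(t+x)\le e^{-tx}\bar\Phi(t)$ for $t,x\ge0$.

\begin{lem}\label{l:gap}
Put $N_M=\|(I_n-P_M)X\beta\|$. For all $M$, $\beta$ and $x_0$,
\begin{gather}
\sqrt{n\lambda_-}\,\sigma\tau_M\le N_M\le\sqrt{n\lambda_+}\,\sigma\tau_M,
\qquad
\bigl|N_M-\sqrt{\RSS_M-\RSS_{\full}}\bigr|\le\|P_XU\|,\label{eq:N}\\
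|x_0'(\hat\beta_M-\bs_M)|\le\|s_M\|\bigl(|\bar s_M'U|+\Delta N_M\bigr).
\label{eq:gap}
\end{gather}
\end{lem}

\noindent\textbf{Proof:} The first claim follows from
$N_M=\min_{\gamma\in\R^M}\|X(\beta-\gamma)\|$. The second follows from
$\RSS_M-\RSS_{\full}=\|(P_X-P_M)Y\|^2$ and the triangle inequality. For
\eqref{eq:gap}, put $u=\beta-\bs_M$. Since $s_M'Y=x_0'\hat\beta_M$ and
$s_M'X\gamma=x_0'\gamma$ for $\gamma\in\R^M$,
\begin{equation}\label{eq:id}
x_0'(\hat\beta_M-\bs_M)=s_M'U+s_M'Xu .
\end{equation}
Write $P_MXu=Xv$ with $v\in\R^M$. The definition of $\bs_M$ gives
$u'\Sigma v=0$. For such a pair, Wielandt's inequality \citep[Section
7.4]{HJ}, applied to $\Sigma^{-1/2}X'X\Sigma^{-1/2}$, states that
\[
|(Xu)'Xv|\le\rho\,\|Xu\|\,\|Xv\|,\qquad
\rho=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}.
\]
The left side equals $\|Xv\|^2$, and $\|Xu\|^2=\|Xv\|^2+N_M^2$. Hence
$\|Xv\|\le\rho(1-\rho^2)^{-1/2}N_M=\Delta N_M$. As $s_M'Xu=s_M'Xv$, this proves
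\eqref{eq:gap}. $\blacksquare$

\medskip
The next lemma is a form of the bound of \cite{Ball}. The monotonicity argument
in its proof is taken from \cite{CCK}; see also \cite{Nazarov}.

\begin{lem}\label{l:dens}
Let $g\sim N(0,I_p)$ and $W=\max_l|a_l'g|$ for finitely many unit vectors
$a_l$. Then $W$ has a density $f$ with $tf(t)\le\sqrt{p/2}$ and
$f(t)\le2p^{1/4}$ for $t>0$.
\end{lem}

\noindent\textbf{Proof:} With $\mathcal C=\{z:\max_l|a_l'z|\le1\}$ we have
$\Pr(W\le t)=t^p(2\pi)^{-p/2}\int_{\mathcal C}e^{-t^2\|z\|^2/2}dz$.
Differentiation gives a continuous density with
\[
tf(t)=E\bigl[(p-\|g\|^2)\mathbf 1(W\le t)\bigr]
\le\tfrac12E\bigl|p-\|g\|^2\bigr|\le\sqrt{p/2}.
\]
Let $c_1,c_2,\dots$ be the distinct vectors among the $\pm a_l$, and put
$g^{(l)}=g-(c_l'g)c_l$. Almost surely just one $c_l'g$ equals $W$, and
$g^{(l)}$ is independent of $c_l'g$. So, for almost all $t$,
\[
f(t)=\phi(t)\sum_l\Pr\bigl(c_k'g^{(l)}\le t(1-c_k'c_l)\text{ for all }k\bigr).
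\]
Thus $f/\phi$ is nondecreasing, and
$1\ge\int_t^\infty f\ge f(t)\bar\Phi(t)/\phi(t)\ge f(t)/(1+t)$. Use this bound
for $t\le p^{1/4}$ and the first bound for $t>p^{1/4}$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:main} and of \eqref{eq:finite}:}
Coverage is trivial for $x_0=0$, so let $x_0\ne0$. We argue conditionally on
$X$; all bounds are uniform in $x_0,\beta,\sigma$. The vectors $\bar s_M$ lie
in the column space of $X$. Hence $W=\max_M|\bar s_M'U|/\sigma$ is independent
of $\hat\sigma$, and Lemma \ref{l:dens} applies to its distribution function
$F$. Put $b=\Delta\sqrt{n\lambda_+}\,\delta_n$. By Lemma \ref{l:gap}, the
interval \eqref{eq:CI} covers the target if
\begin{equation}\label{eq:suff}
\tau_{\hM}\le\delta_n\quad\text{and}\quad W+b\le K\hat\sigma/\sigma .
\end{equation}
Under Condition \ref{c:X} we have $b=O_p(\sqrt p\,\delta_n)$.

(a) For $K=K_1$ the second event in \eqref{eq:suff} has probability
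\[
EF(K_1\hat\sigma/\sigma-b)\ge EF(K_1\hat\sigma/\sigma)-2p^{1/4}b
=1-\alpha-2p^{1/4}b .
\]
This proves \eqref{eq:finite} and (a).

(b) Fix $\epsilon\in(0,1)$. Put $c=e^{\epsilon/\sqrt p}$ and
$K=K_1(x_0,r^*)$, and let $V\ge0$ satisfy $V^2\sim\chi^2_{r^*}/r^*$. By
Chebyshev's inequality $\Pr(V>c)\le p/(2\epsilon^2r^*)\to0$. Thus
$1-\alpha=EF(KV)\le F(Kc)+o(1)$. The two bounds of Lemma \ref{l:dens} give
\[
F(K/c-b)\ge F(Kc)-\sqrt2\,\epsilon-2p^{1/4}b .
\]
The event $\tilde\sigma/\sigma<1/c$ has probability $o_p(1)$. By
\eqref{eq:suff} with $\tilde\sigma$ for $\hat\sigma$, the coverage probability
is at least $1-\alpha-\sqrt2\,\epsilon+o_p(1)$, and $\epsilon$ is arbitrary.

(c) Here $b=o_p(1)$, while $\sigma/\hat\sigma$ is bounded in probability
uniformly in $r$. So $b\le\varepsilon\hat\sigma/\sigma$ with probability
$1-o_p(1)$. Since $W\le K_1\hat\sigma/\sigma$ with probability $1-\alpha$, the
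claim follows from \eqref{eq:suff}.

(d) By passing to subsequences we may assume that $p$ is constant, in which
case (a) applies, or that $p\to\infty$. Put $G=\|P_XU\|/\sigma$. If
$\bar s_M\ne0$, then $(\bar s_M'U)^2/\|P_XU\|^2$ has the
$Beta(1/2,(p-1)/2)$-distribution. This is stochastically smaller than the
$Beta(1,(p-1)/2)$-distribution, whose tail at $x$ is $(1-x)^{(p-1)/2}$. Hence
$\Pr(W>0.9G)\le2^p(0.19)^{(p-1)/2}\to0$. As $b=o_p(\sqrt p)$, we have
$W+b\le G$ with probability $1-o_p(1)$. Finally, $G\le K_5\hat\sigma/\sigma$
with probability $1-\alpha$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:IC}(a):} The assumption on $\hM$
gives $\RSS_{\hM}\le e^{\kappa_np/n}\RSS_{\full}$, and
$\RSS_{\full}\le\|U\|^2$. By \eqref{eq:N},
\[
\sqrt{n\lambda_-}\,\tau_{\hM}\le
(e^{\kappa_np/n}-1)^{1/2}\|U\|/\sigma+\|P_XU\|/\sigma .
\]
The right side is $O_p(\sqrt{\kappa_np})$, and its conditional distribution is
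free of $X,\beta,\sigma$. This yields Condition \ref{c:M}. For the other
claims, apply Theorem \ref{th:main} with $\delta_n/\sqrt{\kappa_np/n}$
diverging sufficiently slowly. $\blacksquare$

\section{Appendix: Proofs of the necessity results in Section
\ref{sec:posi}}\label{app:B}

\subsection{A design with a highly concentrated PoSI maximum}

Let $T$ be an injective linear map from $\R^p$ into a Euclidean space $H$, and
let $\Sigma=T'T$. If $x_0[M]\ne0$, let $w_M$ be the shortest vector in
$\{T\gamma:\gamma\in\R^M,\ x_0'\gamma=1\}$ and put $a_M=w_M/\|w_M\|$. Otherwise
put $a_M=0$. These are the population counterparts of the $\bar s_M$. For $g$
standard Gaussian on $H$, set
\[
W^\star=\max_M|a_M'g| .
\]
The distribution of $W^\star$ depends only on $\Sigma$ and $x_0$.

\begin{lem}\label{l:embed}
Let $\Xi\subseteq\{0,1\}^N$ be the non-empty set of $0$--$1$ solutions of a
finite linear system in which every unknown has a non-zero coefficient in some
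equation. Let $a:\R^N\to\R^D$ be affine with $\|a(\xi)\|=1$ on $\Xi$. There are
a Euclidean space $H\supseteq\R^D$ and unit vectors $f_0,\dots,f_N\in H$ with
the following property. For every $\epsilon>0$ there are an injective
$T:\R^{2N+1}\to H$ and a vector $x_0$ such that

(i) every $a(\xi)$, $\xi\in\Xi$, is within distance $\epsilon$ of some $a_M$;

(ii) every non-zero $a_M$ is within distance $\epsilon$ of
$a(\Xi)\cup\{\pm f_0,\dots,\pm f_N\}$.
\end{lem}

\noindent\textbf{Proof:} Combine the equations linearly, with a vector of
weights that avoids finitely many hyperplanes. This gives one equation
$c'\xi=c_0$ with the same $0$--$1$ solutions and with $c_i\ne0$ for
$i=1,\dots,N$.

Write $a(\xi)=A_0(1,\xi)$ with $A_0$ linear, and put
$A(\gamma_0,\xi)=(A_0(\gamma_0,\xi),\epsilon_1\gamma_0,\epsilon_1\xi)$. Then
$A$ is injective. Choose $\epsilon_1>0$ so small that the direction of
$A(1,\xi)$ is within $\epsilon/2$ of $a(\xi)$ for all $\xi\in\Xi$. Let $H$ be
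$\R^{D+N+1}$ enlarged by further orthonormal vectors $f_0,\dots,f_N$. For
$\gamma=(\gamma_0,\xi,\bar\xi)\in\R\times\R^N\times\R^N$ define
\[
\psi(\gamma)=c'\xi-c_0\gamma_0,\qquad h_i(\gamma)=\xi_i+\bar\xi_i-\gamma_0,
\]
and, for large positive numbers $\omega$ and $\theta$,
\[
T\gamma=A(\gamma_0,\xi)+\omega\psi(\gamma)f_0
+\sum_{i=1}^N\theta^ih_i(\gamma)f_i,\qquad
x_0'\gamma=\gamma_0+\omega^2\psi(\gamma).
\]
The map $T$ is injective. For a model $M$ and $0\le i\le N$ put
\begin{align*}
\mathcal L&=\{\gamma\in\R^M:h_1(\gamma)=\dots=h_N(\gamma)=0\},\\
\mathcal F_i&=\{\gamma\in\R^M:x_0'\gamma=1,\ h_j(\gamma)=0\text{ for all }j>i\}.
\end{align*}
If $\mathcal F_0\ne\varnothing$, let $w_M^0$ be the shortest vector in
$T\mathcal F_0$. It does not depend on $\theta$.

\emph{Step 1: choice of $\omega$.} Suppose $\psi(\gamma^*)=1$ for some
$\gamma^*\in\mathcal L$. For large $\omega$ we have
$\gamma^*/(x_0'\gamma^*)\in\mathcal F_0$, so
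$\|w_M^0\|\le(1+o(1))/\omega$ as $\omega\to\infty$. Since $A$ is injective, the
minimizing $\gamma$ has $\gamma_0=O(1/\omega)$. The $f_0$-coordinate of $w_M^0$
is therefore $(1-\gamma_0)/\omega=(1+o(1))/\omega$, and the direction of
$w_M^0$ tends to $f_0$. Fix $\omega$ so that it is within $\epsilon/2$ of $f_0$
for all such $M$.

Suppose instead that $\psi$ vanishes on $\mathcal L$ and that
$\mathcal F_0\ne\varnothing$. Then $\gamma_0=1$ on $\mathcal F_0$. So $M$
contains the coordinate $\gamma_0$ and, for each $i$, at least one of
$\xi_i,\bar\xi_i$. It cannot contain both, for then the vector with
$\xi_i=1$, $\bar\xi_i=-1$ and zeros elsewhere would lie in $\mathcal L$ and
have $\psi=c_i\ne0$. Hence $\mathcal F_0$ is a single point
$(1,\xi,\mathbf 1-\xi)$ with $\xi\in\{0,1\}^N$. As $\psi$ vanishes there,
$\xi\in\Xi$ and $w_M^0=A(1,\xi)$. Conversely, each $\xi\in\Xi$ arises in this
way when $M$ is the support of $(1,\xi,\mathbf 1-\xi)$.

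\emph{Step 2: choice of $\theta$.} Let $x_0[M]\ne0$, so that
$\mathcal F_N\ne\varnothing$ and $w_M$ is the shortest vector in
$T\mathcal F_N$. Let $\theta\to\infty$.

If $\mathcal F_0\ne\varnothing$, then $\|w_M\|\le\|w_M^0\|$. So the minimizing
$\gamma$ stays bounded and $h_i(\gamma)\to0$ for all $i$. Each of its limit
points lies in $\mathcal F_0$ and has an image of norm at most $\|w_M^0\|$, so
that image is $w_M^0$. The component of $w_M$ orthogonal to $f_1,\dots,f_N$
thus tends to $w_M^0$. The norm bound forces the other component to zero, and
$w_M\to w_M^0$.

If $\mathcal F_0=\varnothing$, let $i\ge1$ be minimal with
$\mathcal F_i\ne\varnothing$. The function $h_i$ has no zero on the affine
space $\mathcal F_i$, so it equals a constant $d\ne0$ there. Consequently
$h_i=d+\sum_{j>i}d_jh_j$ on $\mathcal F_N$, for some constants $d_j$.
Comparison with a fixed point of $\mathcal F_i$ gives
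$\|w_M\|\le\theta^i|d|(1+o(1))$. At the minimizer we therefore have
$h_j=O(\theta^{i-j})$ for $j>i$, and hence $h_i\to d$. The $f_i$-coordinate of
$w_M$ is then $\theta^id(1+o(1))$, so $a_M\to\pm f_i$.

There are finitely many models, so a large $\theta$ gives (i) and (ii).
$\blacksquare$

\begin{lem}\label{l:conc}
For every $\zeta\in(0,1)$ there is a constant $C$ such that, for all large $q$,
one can find a positive definite $q\times q$ matrix $\Sigma$, a non-zero
$x_0\in\R^q$ and $t_0\ge0$ with
\[
\Pr(t_0<W^\star\le t_0+Cq^{-1/4})\ge1-\zeta .
\]
\end{lem}

\noindent\textbf{Proof:} We first find a concentrated maximum indexed by a
binary linear code, and then apply Lemma \ref{l:embed}.

Fix $\vartheta\in(0,1/16]$ and $\Lambda\ge1$ with
$1/\Lambda+150\vartheta\le\zeta/3$. Put $k=\lfloor\sqrt q/3\rfloor$ and
$l=\lfloor\vartheta k\rfloor$, and define $t$ by $2^l\bar\Phi(t)=\Lambda$. For
large $q$ we have $1\le t\le\sqrt{2\vartheta k}$, and
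$t^2/k\to2\vartheta\log2$. Thus $t$ is of order $q^{1/4}$.

Let $\Gamma$ be a $k\times l$ matrix over the field $\mathbb F_2$. For
$u\in\mathbb F_2^l$ let $v(u)\in\{-1,1\}^k$ have the entries
$(-1)^{(\Gamma u)_i}$. Consider the unit vectors
$a(u)=v(u)\otimes v(u)/k\in\R^{k^2}$. Their inner products are
$\rho_{u\tilde u}=(v(u)'v(\tilde u)/k)^2\in[0,1]$. Let $Q$ count the $u$ with
$a(u)'g>t$, so that $EQ=\Lambda$. For two standard normal variables with
correlation $\rho\in[0,1]$, the identity of \cite{Plackett} gives the
covariance of the indicators of exceeding $t$ as
\[
\int_0^\rho\frac{e^{-t^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds
\le\frac{\rho}{4}\,e^{-t^2}e^{t^2\rho}.
\]
Since $e^{-t^2}=2\pi\phi(t)^2\le8\pi t^2\bar\Phi(t)^2$, Chebyshev's inequality
yields
\[
\Pr(Q=0)\le\frac1\Lambda+2\pi\,4^{-l}\sum_{u\ne\tilde u}
t^2\rho_{u\tilde u}\,e^{t^2\rho_{u\tilde u}} .
\]
Write $\rho_{u\tilde u}=V^2/k$ with $V=v(u)'v(\tilde u)/\sqrt k$. The summand
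is at most $2\vartheta V^2e^{V^2/8}\le16\vartheta e^{V^2/4}$. If $\Gamma$ is
uniformly random and $u\ne\tilde u$, then $V$ is a normalized sum of $k$
independent random signs. With an independent standard normal $g_0$,
\[
Ee^{V^2/4}=Ee^{g_0V/\sqrt2}\le Ee^{g_0^2/4}=\sqrt2 .
\]
As $32\sqrt2\,\pi<150$, we can fix $\Gamma$ with $\Pr(Q=0)\le\zeta/3$. Put
$W_0=\max_u|a(u)'g|$ and $x=\log(6\Lambda/\zeta)$. A union bound gives
$\Pr(W_0>t+x/t)\le2\Lambda e^{-x}=\zeta/3$. Therefore
\begin{equation}\label{eq:W0}
\Pr(t<W_0\le t+x/t)\ge1-2\zeta/3 .
\end{equation}

Let $(H_{ij})$ be a $k\times k$ matrix of zeros and ones whose kernel over
$\mathbb F_2$ is the range of $\Gamma$. Consider the real linear system
\[
\sum_jH_{ij}b_j=2\sum_jw_{ij}\quad(i\le k),\qquad
b_i+b_j=y_{ij}+2z_{ij}\quad(i,j\le k)
\]
in the $N=3k^2+k$ unknowns $b_i,w_{ij},y_{ij},z_{ij}\in\{0,1\}$. A vector $b$
extends to a solution exactly when $b=\Gamma u$ for some $u$, and then
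$1-2y_{ij}=v_i(u)v_j(u)$. So the affine map $((1-2y_{ij})/k)_{i,j}$ sends the
solution set onto $\{a(u)\}$. Lemma \ref{l:embed} provides a design with
$2N+1\le9k^2\le q$ regressors for which
\[
W_0-\epsilon\|g\|\le W^\star\le
\max\bigl(W_0,\max_i|f_i'g|\bigr)+\epsilon\|g\| .
\]
Choose $\epsilon$ with $\Pr(\epsilon\|g\|>1/t)\le\zeta/6$. Also,
$\Pr(\max_i|f_i'g|>t)\le2(N+1)\Lambda2^{-l}\le\zeta/6$ for large $q$. With
\eqref{eq:W0}, we get $t-1/t<W^\star\le t+(x+1)/t$ with probability at least
$1-\zeta$. Finally, raise the dimension to $q$ by adding orthogonal regressors
with zero entries in $x_0$. This leaves $W^\star$ unchanged. $\blacksquare$

\subsection{The Gaussian setting}\label{app:gauss}

Let $p\to\infty$ and $p/n\to0$. Write $X=ZT$, where $T$ is a $p\times p$ matrix
with $T'T=\Sigma$ and $Z$ has independent standard normal entries. Put
$S=Z'Z/n$. By \eqref{eq:sv}, the event
$\mathcal E=\{\|S-I_p\|\le5\sqrt{p/n}\}$, with the spectral norm, has
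probability tending to one. For $\sigma=1$, the vector
$g=S^{-1/2}Z'U/\sqrt n$ is standard Gaussian. The pair $(g,\hat\sigma)$ is
independent of $Z$, and $\hat\sigma=1+O_p(n^{-1/2})$. Let $Q_M$ be the
projection on $T\R^M$. Define the standardized error
$E_M=x_0'(\hat\beta_M-\bs_M)/\|s_M\|$, with $E_M=0$ if $s_M=0$.

\begin{lem}\label{l:exp}
Let $\sigma=1$. On $\mathcal E$, uniformly in $M,x_0,\beta$, we have
$\bar s_M'U=\tilde a_M'g$ for vectors $\tilde a_M$ that depend on the data only
through $Z$ and satisfy $\|\tilde a_M-a_M\|=O(\sqrt{p/n})$. Moreover,
\[
E_M=\tilde a_M'g+\sqrt n\,a_M'S(I_p-Q_M)T\beta+O(\tau_M\,p/\sqrt n).
\]
\end{lem}

\noindent\textbf{Proof:} We may assume $x_0[M]\ne0$. With $v=(T')^{-1}x_0$ we
have $a_M=Q_Mv/\|Q_Mv\|$. Put $S_M=Q_MSQ_M+I_p-Q_M$. Then
$s_M=ZS_M^{-1}Q_Mv/n$, because this vector lies in $X\R^M$ and has inner
product $x_0'\gamma$ with $X\gamma$ for all $\gamma\in\R^M$. Hence
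\begin{equation}\label{eq:ahat}
\bar s_M=\frac{Z\hat a_M}{\sqrt n},\qquad
\hat a_M=\frac{S_M^{-1}a_M}{(a_M'S_M^{-1}a_M)^{1/2}},\qquad
\tilde a_M=S^{1/2}\hat a_M .
\end{equation}
Both $\hat a_M$ and $\tilde a_M$ are within $O(\|S-I_p\|)$ of $a_M$. The vector
$u=T(\beta-\bs_M)=(I_p-Q_M)T\beta$ has norm $\tau_M$ and is orthogonal to $a_M$
and $\hat a_M$. By \eqref{eq:id},
\[
E_M-\tilde a_M'g=\sqrt n\,\hat a_M'Su
=\sqrt n\,a_M'Su+\sqrt n\,(\hat a_M-a_M)'(S-I_p)u .\qquad\blacksquare
\]

\begin{lem}\label{l:pre}
Assume \eqref{eq:range} and let
$\mathcal A=\{\|P_XY\|\le\sqrt n\,\delta_n\hat\sigma/2\}$. Every procedure that
selects the full model outside $\mathcal A$ satisfies Condition \ref{c:M}. If
$\tau_\varnothing\le\delta_n/3$, then $\Pn(\mathcal A)\to1$.
\end{lem}

\noindent\textbf{Proof:} On $\mathcal E$ we have
$\|X\beta\|/\sigma=\sqrt n\,\tau_\varnothing(1+o(1))$ uniformly. Also
$\|P_XU\|/\sigma=o_p(\sqrt n\,\delta_n)$ and $\hat\sigma/\sigma\to1$ in
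probability, with conditional distributions free of $X,\beta,\sigma$. So, on
$\mathcal E$, the probability $\Pn(\mathcal A\,|\,X)$ tends to one uniformly
over $\tau_\varnothing\le\delta_n/3$, and to zero uniformly over
$\tau_\varnothing>\delta_n$. Since $\tau_{\full}=0$ and
$\tau_M\le\tau_\varnothing$, the event $\tau_{\hM}>\delta_n$ requires both
$\mathcal A$ and $\tau_\varnothing>\delta_n$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:sharp}:} Put
$h=\sqrt p\,\delta_n/50$, so that $p/\sqrt n=o(h)$ by \eqref{eq:range}. We
prove both parts for the larger constant $K=K_1+h$.

Fix $0<\zeta<\min(\alpha,1-\alpha)$ and put $q=\lfloor p/2\rfloor$. Let $T$ be
block diagonal with lower block $I_{p-q}$, and let the last $p-q$ entries of
$x_0$ vanish. In part (a), take the upper block and the first $q$ entries from
Lemma \ref{l:conc}, and put $w=Cq^{-1/4}$. In part (b), take $T=I_p$ and
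$x_0=e_1$, so that $W^\star=|g_1|$; put $t_0=0$ and let $w$ be a large
constant. In both cases the distribution function $F$ of $W^\star$ is
continuous and satisfies
\begin{equation}\label{eq:spread}
F(t_0)\le\zeta,\qquad F(t_0+w)\ge1-\zeta .
\end{equation}
Let $d=\delta_n/4$. Put $\beta_j=0$ for $j\le q$ and $\beta_j=d/\sqrt{p-q}$ for
$j>q$, so that $\tau_\varnothing=d$. Computed with these fixed $\Sigma$, $x_0$
and $\beta$, the errors $E_M$ are functions of $(X,Y)$. Let $\hM$ maximize
$|E_M|$ on $\mathcal A$ and be the full model otherwise. By Lemma \ref{l:pre},
Condition \ref{c:M} holds and $P_{n,\beta,1}(\mathcal A)\to1$.

\emph{The selected error.} We have $a_M=a_{M\cap\{1,\dots,q\}}$. Choose
$M^*\subseteq\{1,\dots,q\}$ and a sign $\varsigma$, as functions of $g$, with
$\varsigma a_{M^*}'g=W^\star$. For $j>q$ put
$y_j=\varsigma\sqrt n\,a_{M^*}'Se_j$. Given $g$ and the first $q$ columns of
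$Z$, the $y_j$ are independent centered normal variables with variance
$a_{M^*}'Sa_{M^*}=1+o_p(1)$. For $M=M^*\cup\{j>q:y_j\le0\}$, Lemma \ref{l:exp}
and the law of large numbers give
\[
\varsigma E_M=W^\star+\frac{d}{\sqrt{p-q}}\sum_{j>q}\max(y_j,0)+o_p(h)
=W^\star+d\sqrt{\frac{p-q}{2\pi}}+o_p(h).
\]
Here $d\sqrt{(p-q)/(2\pi)}\ge12.5h/\sqrt{4\pi}>3.5h$. Moreover,
$W^\star|1/\hat\sigma-1|=O_p(\sqrt{p/n})=o_p(h)$. Hence
$|E_{\hM}|/\hat\sigma\ge W^\star+3h$ with probability tending to one. Since
$W^\star$ is independent of $X$, the coverage probability is at most
\begin{equation}\label{eq:cov}
EF(K_1-2h)+o(1).
\end{equation}

\emph{The constant.} On $\mathcal E$, Lemma \ref{l:exp} gives
$\max_M|\bar s_M'U|\le W^\star+O(\sqrt{p/n})\|g\|$. So the conditional
probability of $\max_M|\bar s_M'U|/\hat\sigma>W^\star+h$ tends to zero
uniformly on $\mathcal E$. By the definition of $K_1$ there are numbers
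$\pi_n\to1-\alpha$ with $F(K_1-h)<\pi_n$ on $\mathcal E$. For large $n$ choose
$u_n$ with $F(u_n)=\pi_n$. Then $K_1-h\le u_n$ on $\mathcal E$, and
\eqref{eq:spread} gives $u_n>t_0$ and $F(u_n+w)\ge1-\zeta$.

Marginals of log-concave functions are log-concave \citep{Prekopa}, and the set
$\{(z,t):\max_M|a_M'z|\le t\}$ is convex. Thus $\log F$ is concave. Comparing
its values at $u_n-h$, $u_n$ and $u_n+w$, we obtain on $\mathcal E$
\[
F(K_1-2h)\le F(u_n-h)\le\pi_n\Bigl(\frac{\pi_n}{1-\zeta}\Bigr)^{h/w}.
\]
The base converges to $(1-\alpha)/(1-\zeta)<1$. The exponent $h/w$ has the
exact order $p^{3/4}\delta_n$ in part (a) and $p^{1/2}\delta_n$ in part (b).
Together with \eqref{eq:cov} this proves all claims. $\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:IC}(b):} The assumptions imply
$p\to\infty$ and $p/n\to0$. Let $T_{ij}=(\theta j)^{i-1}$ and $x_0=T'e_1$. If
$|M|=k$, the top $k$ rows of $T[M]$ form an invertible Vandermonde matrix. So
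$T\R^M$ is the graph, over the first $k$ coordinates, of a linear map with
entries $O(\theta)$. For small enough $\theta=\theta_n>0$, every $Q_M$ is
therefore within $n^{-3}$ of the projection on the first $|M|$ coordinates.

In particular $a_M=e_1+O(n^{-3})$ for $M\ne\varnothing$. By \eqref{eq:ahat}, on
$\mathcal E$ the vectors $\tilde a_M$ of models of equal size differ by
$O(n^{-3})$. A union bound over the $p$ sizes gives
\begin{equation}\label{eq:noise}
\max_{M\ne\varnothing}|\tilde a_M'g-g_1|=O_p\bigl(\sqrt{p\log p/n}\bigr).
\end{equation}
Put $d=\sqrt{\kappa_np/n}/7$ and $\mu_n=d\sqrt p/2$. Then $d\to0$, while
$\mu_n\ge\mu$ for some $\mu>0$ and large $n$. The bound \eqref{eq:noise} is
$o_p(\mu_n)$. It follows that $K_1\le z+o_p(\mu_n)$, where
$z=\Phi^{-1}(1-\alpha/2)$.

Let $y\in\R^p$ have the entries $\sqrt n\,S_{1j}\mathbf 1(j>3p/4)$, so that
$\|y\|^2/p\to1/4$ in probability. Take $\sigma=1$ and define $\beta$ by
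$T\beta=e_1+d\,y/\|y\|$. This $\beta$ depends on $X$, which the infimum in
$\Pi_n$ permits. We have $\tau_{\{1\}}=d+O(n^{-3})$. By \eqref{eq:N} and
$\kappa_n\ge2$,
\[
\RSS_{\{1\}}-\RSS_{\full}\le\bigl(1/7+1/\sqrt2+o_p(1)\bigr)^2\kappa_np,
\qquad (1/7+1/\sqrt2)^2<0.73 .
\]
Since $\RSS_{\full}/n\to1$ in probability, with probability tending to one all
$M$ with $|M|>3p/4$ satisfy
\[
IC(M)-IC(\{1\})\ge\kappa_n(3p/4-1)-0.73\kappa_np>0 .
\]
The empty model also loses to $\{1\}$, because $\RSS_\varnothing/n\to2$ and
$\RSS_{\{1\}}/n\to1$ in probability. Thus $1\le|\hM|\le3p/4$ with probability
tending to one.

For models of these sizes, $(I_p-Q_M)T\beta=d\,y/\|y\|+O(n^{-3})$. Lemma
\ref{l:exp} and \eqref{eq:noise} give
$E_M=g_1+d\|y\|+o_p(\mu_n)=g_1+\mu_n+o_p(\mu_n)$, uniformly in $M$. The
expected conditional coverage probability of the interval with
$K_1+\varepsilon$ therefore has limit superior at most
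$\Pr(|g_1+\mu|\le z+\varepsilon)$. This is less than $1-\alpha$ for small
$\varepsilon$, which is incompatible with validity. $\blacksquare$

\section{Appendix: Proofs for Section \ref{sec:corr}}\label{app:C}

\noindent\textbf{Proof of Theorem \ref{th:corr}:} (a) We may disregard designs
with a singular $\hat\Sigma_{-j}$. The matrix $X'X/n$ is a convex combination
of the $\hat\Sigma_j$, and also of the $\hat\Sigma_{-j}$. We have $L\ge1$, for
otherwise all $X'X/n-\hat\Sigma_j$ would be positive definite. Subject to
$u'\Sigma u=1$, let $u_j$ maximize $u'\hat\Sigma_ju$ and let $v_j$ minimize
$u'\hat\Sigma_{-j}u$, each chosen as a measurable function of the matrix
concerned. Then $u_j$ is independent of $\hat\Sigma_{-j}$, and $v_j$ of
$\hat\Sigma_j$. By Chebyshev's inequality, outside an event of probability at
most $2J\nu/(m\epsilon^2)$,
\[
u_j'\hat\Sigma_{-j}u_j\le1+\epsilon\quad\text{and}\quad
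v_j'\hat\Sigma_jv_j\ge1-\epsilon\qquad\text{for all }j .
\]
In that case
\[
\lambda_+\le\max_ju_j'\hat\Sigma_ju_j\le L(1+\epsilon),\qquad
\lambda_-\ge\min_jv_j'\hat\Sigma_{-j}v_j\ge(1-\epsilon)/L,
\]
so that $\Delta\le\hat\Delta$. Given such an $X$, the inequalities
$\max_M|\bar s_M'U|\le K_1\hat\sigma$ and $\|P_XU\|\le B\hat\sigma$ hold
together with probability at least $1-\alpha-\eta$. By \eqref{eq:N} they imply
$\Delta N_M\le R_M$, and by \eqref{eq:gap} they imply coverage for all $M$
simultaneously.

(b) Applying \eqref{eq:sv}, or its sub-Gaussian version, to each block and its
complement gives
\[
0\le\log L\le\max_j\log
\frac{\lambda_{\max}(\Sigma^{-1}\hat\Sigma_j)}
{\lambda_{\min}(\Sigma^{-1}\hat\Sigma_{-j})}=O_p(\sqrt{p/n}).
\]
Hence $\hat\Delta=O_p(\sqrt{p/n})$. By \eqref{eq:N},
$R_M\le\hat\Delta(\sqrt{n\lambda_+}\,\sigma\tau_M+\|P_XU\|+B\hat\sigma)$. The
claim follows since $\lambda_+=O_p(1)$ and
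$(\|P_XU\|+B\hat\sigma)/\sigma=O_p(\sqrt p)$, uniformly in $r$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:lower}:} We use a hypercube argument
of Assouad's type. Let $d=\delta_n/4$, $\beta_1=0$ and $\beta_j=d/\sqrt{p-1}$
for $j\ge2$. For $\omega=(\omega_2,\dots,\omega_p)\in\{-1,1\}^{p-1}$, let the
columns of $X$ be
\[
X_1=Z_1,\qquad X_j=Z_j+\omega_jZ_1/\sqrt n\quad(j\ge2),
\]
where the $Z_j$ are independent standard Gaussian vectors. Uniformly in
$\omega$ we have $\|\Sigma-I_p\|=O(\sqrt{p/n})$, and so
$\tau_\varnothing\le\delta_n/3$ for large $n$. Let $1\in M$. For $j\notin M$
the vector $Z_j$ is independent of $X[M]$, which gives
\begin{equation}\label{eq:target}
e_1'\bs_M=\frac{d}{\sqrt{n(p-1)}}\sum_{j\notin M}\omega_j .
\end{equation}
Call $\omega$ \emph{compatible} with the data if, for every $M$ containing $1$,
the interval $I_M$ contains \eqref{eq:target} and has length at most
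$\delta_n\sqrt{p/n}/30$.

Suppose two compatible vectors differ in $D$ places. In at least $D/2$ of these
the difference has the same sign. Take $M^c$ to be the set of those places. The
two values of \eqref{eq:target} then differ by at least $dD/\sqrt{n(p-1)}$, so
$D\le2p/15$. Let $\hat\omega$ be the first compatible vector in a fixed
ordering, or a fixed vector if there is none. Whenever the true $\omega$ is
compatible, it differs from $\hat\omega$ in at most $2p/15$ places.

Now draw $\omega$ uniformly at random. The law of $Y$ given $X$ does not
involve $\omega$, so the $\omega_j$ are independent given $(X,Y)$. Let $\pi_j$
be the smaller of the two posterior probabilities for $\omega_j$. Given $X_1$,
the $\pi_j$ are independent. Their common mean is the Bayes error for testing
$N(X_1/\sqrt n,I_n)$ against $N(-X_1/\sqrt n,I_n)$, namely
$\Phi(-\|X_1\|/\sqrt n)$. This tends to $\Phi(-1)>0.158$ in probability. Given
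$(X,Y)$, the events $\hat\omega_j\ne\omega_j$ are independent with
probabilities at least $\pi_j$. Two applications of Chebyshev's inequality show
that more than $0.15p>2p/15$ of them occur, with probability tending to one.

So the probability that the true $\omega$ is compatible, averaged over
$\omega$, tends to zero. Fix a sequence $\omega$ along which it tends to zero.
On the event $\mathcal A$ of Lemma \ref{l:pre}, let $\hM$ be the first model
that violates the compatibility of this $\omega$, if there is one. In all other
cases let $\hM$ be the full model. Lemma \ref{l:pre} gives Condition \ref{c:M}
and the first claim.

Finally, $\|X'X/n-I_p\|=O_p(\sqrt{p/n})$, so
$\max_M\|s_M\|=O_p(n^{-1/2})$. Formula \eqref{eq:ahat} is algebraic and may be
used with $T=I_p$ and $Z=X$. It shows that all non-zero $\bar s_M$ are within
$O_p(\sqrt{p/n})$ of $X_1/\|X_1\|$, whence $K_1=O_p(1+p/\sqrt n)$. Since
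$\tau_M\le\delta_n$ and $p/\sqrt n=o(\sqrt p\,\delta_n)$, Theorem
\ref{th:corr}(b) gives the stated length of $CI^+(x_0)$. $\blacksquare$

\end{document}
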